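# A short proof of the consistency of Víšek's error-term-scale estimate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Víšek (2010) estimated the error variance in linear regression by a weighted sum of the ordered squared residuals. We give a short, self-contained proof that this estimator, with its normalizing constant corrected, is weakly consistent, scale-equivariant and regression-invariant. The assumptions are the original ones: i.i.d. data with finite second moments, absolutely continuous errors, a nonincreasing Lipschitz weight function $w$, and a consistent equivariant estimator of the coefficients. The proof uses the rearrangement inequality, the binomial variance and the weak law of large numbers. When the coefficients are estimated $\sqrt n$-consistently, we also show that the variance estimator is $\sqrt n$-consistent if and only if $w(1)=0$ or the errors have a finite fourth moment.

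*AMS subject classifications:* Primary 62J05; secondary 62F35, 62G30.

*Keywords and phrases:* robustness, scale estimator, ordered squared residuals, rearrangement inequality, consistency.

---

Write $\|\cdot\|$ for the Euclidean norm on $R^p$. We observe pairs $(Y_i,X_i)\in R\times R^p$ which, for an unknown $\beta^0\in R^p$, satisfy

$$Y_i=X_i'\beta^0+e_i,\quad i=1,\dots,n,\qquad\text{in matrix form}\quad Y=X\beta^0+e. \tag{1}$$

Our conditions are those of Víšek [14], and we keep his labels.

**Conditions $\mathcal C1$** The vectors $(X_i',e_i)'$, $i\ge1$, are independent and identically distributed, $X_1$ is independent of $e_1$, and $E\|X_1\|^2<\infty$. The errors have mean zero and variance $\sigma^2\in(0,\infty)$. The distribution function (d.f.) $F$ of $e_1/\sigma$ has a bounded density $f$.

**Remark 1** We shall use neither the bound on $f$ nor the independence of $X_1$ and $e_1$.

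To make an $M$-estimator of $\beta^0$ equivariant, one studentizes the residuals by a scale estimate that is scale-equivariant and regression-invariant, see Peter Bickel [1]. Jana Jurečková and Pranab Kumar Sen [7] obtained such an estimate from regression rank scores. Jan Ámos Víšek [14], extending a trimmed estimator of Croux and Rousseeuw [2], obtained another by downweighting the large order statistics of the squared residuals. His main result, Theorem 1 of [14], asserts its consistency and the two equivariance properties.

The proof in [14] expresses the weights through the empirical d.f. of the absolute residuals. It rests on a Kolmogorov–Smirnov bound, uniform in $\beta\in R^p$, which is established in a separate paper [13]. Two further lemmas, both relying on the bounded density, and four successive approximations then give the result.

We know of no other published proof, but one can be assembled from general theory. Residuals may be compared with errors in a transport distance, as in Freedman [3], or through the fact that sorting is a contraction in $\ell^q$. González Cázares and Jaramillo [4] recently used the latter for a different family of scale estimators. What remains is an $L$-statistic in the squared errors. One can then quote a limit theorem such as van Zwet's strong law [12], or pass to quantile functions and estimate a Wasserstein distance. For the second route see Maurer et al. [8], who treat bounded variables, and Mehta et al. [9], whose rate would require more than four moments of $e_1$.

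The argument below needs no uniform convergence, quantile functions or limit theorems for $L$-statistics. It has two steps. First, the estimator is a minimum over permutations, so the residuals can be replaced by the errors without following the changes in their ranks. Second, given one error, the number of errors smaller in absolute value is binomial, so the weighted sum lies within $\mathcal O_p(n^{-1/2})$ of an i.i.d. average.

Both devices are known. The first is the rearrangement inequality (Hardy et al. [6], Theorem 368). It is applied to rank-weighted losses in [8] and [9], and [9] also records the Lipschitz continuity of such losses. Conditioning a rank on its own observation is familiar from Hájek's projection method [5]; for related treatments of $L$-statistics see Moore [10] and Stigler [11]. Our contribution is the observation that these two steps suffice, both for consistency and for the rate.

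Two statements of [14] need correction. The normalizing constant is printed there with the d.f. of the error, where the d.f. of its absolute value is required (Remark 2). Also, the supplementary claim of $\sqrt n$-consistency, Theorem 2 of [14], is false when $w(1)>0$ and $Ee_1^4=\infty$; we prove it in all other cases. The examples at the end show that neither correction can be avoided.

## Ranking the errors instead of the residuals

**Definition 1** An estimator $\hat\beta$ is *scale-* and *regression-equivariant* if

$$\hat\beta(cY,X)=c\hat\beta(Y,X),\qquad \hat\beta(Y+Xb,X)=\hat\beta(Y,X)+b$$

for all data $(Y,X)$, all $c>0$ and all $b\in R^p$. An estimator $\hat\sigma^2$ is *scale-equivariant* and *regression-invariant* if, likewise,

$$\hat\sigma^2(cY,X)=c^2\hat\sigma^2(Y,X),\qquad \hat\sigma^2(Y+Xb,X)=\hat\sigma^2(Y,X).$$

An estimator is *(weakly) consistent* if its error is $o_p(1)$, and *$\sqrt n$-consistent* if its error is $\mathcal O_p(n^{-1/2})$.

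**Conditions $\mathcal C2$** The function $w:[0,1]\to[0,1]$ is nonincreasing, $w(0)=1$, and for some $L<\infty$ we have $|w(u)-w(v)|\le L|u-v|$ for all $u,v\in[0,1]$.

Let $r_i(\beta)=Y_i-X_i'\beta$, so that $r_i(\beta^0)=e_i$. Arrange the squared residuals as $r^2_{(1)}(\beta)\le\dots\le r^2_{(n)}(\beta)$ and put

$$S_n(\beta)=\frac1n\sum_{j=1}^n w_j\,r^2_{(j)}(\beta),\qquad w_j=w\Big(\frac{j-1}{n}\Big).$$

**Definition 2** Given an estimator $\hat\beta^{(n)}$ of $\beta^0$, the estimator of $\sigma^2$ is

$$\hat\sigma^2_{(n)}=\gamma^{-1}S_n(\hat\beta^{(n)}),\qquad \gamma=\int w\big(F(|r|)-F(-|r|)\big)\,r^2f(r)\,\mathrm dr. \tag{2}$$

We shall compare $\gamma\hat\sigma^2_{(n)}$ with an i.i.d. average. Let $G(r)=P(|e_1|<r)$ and

$$V_i=G(|e_i|),\qquad Z_i=w(V_i)\,e_i^2,\qquad \bar Z_n=\frac1n\sum_{i=1}^nZ_i.$$

Since $G(\sigma|r|)=F(|r|)-F(-|r|)$, the choice of $\gamma$ means that

$$EZ_1=\gamma\sigma^2. \tag{3}$$

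Here $\gamma\le1$ because $w\le1$. Also $\gamma>0$, because $V_1$ is uniform on $[0,1]$, $w$ is positive near $0$, and $e_1\neq0$ almost surely.

**Remark 2** The constant printed in [14] is $\tilde\gamma=\int w(F(|r|))\,r^2f(r)\,\mathrm dr$. The proof there, however, ends in its relation (21) with the same average $\bar Z_n$ as ours. Thus (2) is also the constant that the original proof requires.

The first lemma is deterministic.

**Lemma 1** Let Conditions $\mathcal C2$ hold. For every $\beta\in R^p$, with $d=\|\beta-\beta^0\|$,

$$|S_n(\beta)-S_n(\beta^0)|\le(d+d^2)\cdot\frac1n\sum_{i=1}^n\big(e_i^2+\|X_i\|^2\big).$$

**Proof:** If $a\le b$ and $u\le v$, then $va+ub\le ua+vb$. So exchanging two weights, to give the larger weight to the smaller number, never increases a weighted sum. As $w_1\ge\dots\ge w_n$, it follows that

$$S_n(\beta)=\min_\pi\frac1n\sum_{i=1}^n w_{\pi(i)}\,r_i^2(\beta), \tag{4}$$

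where $\pi$ runs over the permutations of $\{1,\dots,n\}$. The weights lie in $[0,1]$. Hence replacing $\beta$ by $\beta^0$ changes each average in (4), and therefore their minimum, by at most $\frac1n\sum_i|r_i^2(\beta)-e_i^2|$. Finally, $r_i(\beta)=e_i-X_i'(\beta-\beta^0)$ gives

$$|r_i^2(\beta)-e_i^2|\le2d\,|e_i|\,\|X_i\|+d^2\|X_i\|^2\le(d+d^2)\big(e_i^2+\|X_i\|^2\big).\qquad\square$$

The second lemma involves only the errors.

**Lemma 2** Under Conditions $\mathcal C1$ and $\mathcal C2$,

$$E\,|S_n(\beta^0)-\bar Z_n|\le\frac{L\sigma^2}{\sqrt n}.$$

**Proof:** Let $N_i$ be the number of indices $k\le n$ with $|e_k|<|e_i|$. Ties have probability zero, so almost surely

$$S_n(\beta^0)-\bar Z_n=\frac1n\sum_{i=1}^n\big[w(N_i/n)-w(V_i)\big]e_i^2. \tag{5}$$

Given $e_i$, the count $N_i$ is binomial with parameters $n-1$ and $V_i$. Hence

$$E\big[(N_i/n-V_i)^2\,\big|\,e_i\big]=\frac{(n-1)V_i(1-V_i)+V_i^2}{n^2}\le\frac1n. \tag{6}$$

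By the Lipschitz condition and the Cauchy–Schwarz inequality,

$$E\big[\,|w(N_i/n)-w(V_i)|\;\big|\;e_i\big]\le L/\sqrt n.$$

Multiply by $e_i^2$, take expectations and use (5). $\square$

**Conditions $\mathcal C3$** The estimator $\hat\beta^{(n)}$ is consistent for $\beta^0$ and has both equivariance properties of Definition 1.

**Theorem 1** Under Conditions $\mathcal C1$, $\mathcal C2$ and $\mathcal C3$, the estimator $\hat\sigma^2_{(n)}$ defined by (2) converges to $\sigma^2$ in probability. It is scale-equivariant and regression-invariant.

**Proof:** Put $d_n=\|\hat\beta^{(n)}-\beta^0\|$. The average in Lemma 1 has a finite mean that does not depend on $n$. So the two lemmas and Markov's inequality give

$$|\gamma\hat\sigma^2_{(n)}-\bar Z_n|\le(d_n+d_n^2)\,\mathcal O_p(1)+\mathcal O_p(n^{-1/2}). \tag{7}$$

The right side is $o_p(1)$, and $\bar Z_n\to\gamma\sigma^2$ in probability by (3) and the weak law of large numbers. This proves consistency.

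By $\mathcal C3$, the residual vector $Y-X\hat\beta^{(n)}$ is multiplied by $c$ when $Y$ is replaced by $cY$, and is unchanged when $Y$ is replaced by $Y+Xb$. Neither $\gamma$ nor the $w_j$ depend on the data. Hence $\hat\sigma^2_{(n)}$ is multiplied by $c^2$ in the first case and is unchanged in the second. $\square$

This completes the proof of the main theorem. Relation (7) also settles the question of the rate.

**Conditions $\mathcal C4$** Conditions $\mathcal C3$ hold and $\hat\beta^{(n)}$ is $\sqrt n$-consistent.

**Theorem 2** Under Conditions $\mathcal C1$, $\mathcal C2$ and $\mathcal C4$, the estimator $\hat\sigma^2_{(n)}$ defined by (2) is $\sqrt n$-consistent if and only if

$$w(1)=0\qquad\text{or}\qquad Ee_1^4<\infty. \tag{8}$$

**Proof:** Let $T_n=\sqrt n(\bar Z_n-EZ_1)$. By (3) and (7),

$$\gamma\sqrt n\,(\hat\sigma^2_{(n)}-\sigma^2)=T_n+\mathcal O_p(1),$$

so we must decide when $T_n=\mathcal O_p(1)$. Markov's inequality gives $r^2(1-G(r))\le\sigma^2$ for $r\ge0$. Therefore

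$$0\le Z_1-w(1)e_1^2\le L\big(1-G(|e_1|)\big)e_1^2\le L\sigma^2,$$

and (8) is equivalent to $EZ_1^2<\infty$. If this holds, then $T_n=\mathcal O_p(1)$ by Chebyshev's inequality.

For necessity we use the classical argument for the converse of the central limit theorem. Suppose that $T_n=\mathcal O_p(1)$. Choose $K>0$ with $P(|T_n|>K)\le1/8$ for all $n$, and put $t=1/(4K)$. Then

$$|E\exp(\mathrm itT_n)-1|\le tK+2P(|T_n|>K)\le1/2.$$

So the characteristic function $\varphi$ of $Z_1$ satisfies $|\varphi(t/\sqrt n)|^n\ge1/2$. Using $1-x\le-\log x$, we get

$$n\,E\Big[1-\cos\frac{t(Z_1-Z_2)}{\sqrt n}\Big]=n\big(1-|\varphi(t/\sqrt n)|^2\big)\le\log4.$$

Fatou's lemma yields $\frac12t^2E(Z_1-Z_2)^2\le\log4$. By independence and Fubini's theorem, $E(Z_1-z)^2<\infty$ for some real $z$, and so $EZ_1^2<\infty$. $\square$

**Remark 3** Every weight function in the numerical study of [14] has $w(1)=0$. For these, Theorem 2 requires no moment beyond the second.

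## Two examples

In both examples $p=1$, $X_i=1$, and $\hat\beta^{(n)}$ is the sample mean. Conditions $\mathcal C1$–$\mathcal C4$ all hold.

**The normalizing constant.** Take normal errors and $w(u)=1-u$. By the symmetry of $F$,

$$w\big(F(|r|)-F(-|r|)\big)=2\big(1-F(|r|)\big)=2\,w\big(F(|r|)\big),$$

so $\gamma=2\tilde\gamma$. By Theorem 1, the estimator normalized by the printed constant $\tilde\gamma$ converges in probability to $2\sigma^2$.

**The rate.** Take Student errors with three degrees of freedom and $w\equiv1$. Now $\gamma=\tilde\gamma=1$, so the choice of constant plays no role. We have $w(1)=1$ and $Ee_1^4=\infty$. By Theorems 1 and 2, the estimator is consistent but not $\sqrt n$-consistent.

**Conclusions.** Under Conditions $\mathcal C1$ and $\mathcal C2$, the single bound (7) reduces Víšek's estimator to an i.i.d. average. Estimating the coefficients contributes the deterministic error of Lemma 1, and ranking contributes at most $L\sigma^2/\sqrt n$ in mean. Consistency under $\mathcal C3$, and the exact condition for the rate $\sqrt n$ under $\mathcal C4$, then follow from the behaviour of that average.
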